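\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Total Variation Distance between Latent Models on Different Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

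\begin{document}
\maketitle

\begin{abstract}
Relative approximation of the total variation distance asks for a $(1\pm\eps)$-estimate of the distance between two succinctly described distributions, however small that distance may be. For tree models with hidden variables, the known polynomial-time algorithms require both models to factorize along the same tree. We remove this requirement. For each rational $p\in[1,2]$, we give a fully polynomial randomized approximation scheme for the $\ell_p$ distance between two tree tensor networks on arbitrary, unrelated trees. This covers the total variation distance between latent tree models of different topologies, between bounded-treewidth models on different graphs, and between structured probabilistic circuits of different architectures. It also covers the number of inputs on which two ordered binary decision diagrams with different variable orders disagree. The algorithm is based on active regression, with one model as the design matrix and the other as the labels.
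\end{abstract}

\section{Introduction}

The total variation distance $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ is a basic way to compare two distributions on $[q]^n$. When $P$ and $Q$ are given by short descriptions, computing it exactly is \#P-hard already for product distributions~\cite{BGM23}. An additive estimate is easy whenever the two models can be sampled and evaluated, but it says nothing about models that are very close. The usual goal is therefore a number $Y$ such that
\begin{equation}\label{eqn:goal}
(1-\eps)\,\TV(P,Q)\le Y\le(1+\eps)\,\TV(P,Q).
\end{equation}
An algorithm which attains~\eqref{eqn:goal} with probability $1-\delta$, in time polynomial in the input size, $1/\eps$ and $\log(1/\delta)$, is a fully polynomial randomized approximation scheme (FPRAS).

The first FPRAS for arbitrary product distributions is due to~\cite{FGJW23}. Later, \cite{FLL24} gave a deterministic scheme which also handles Markov chains, and \cite{BGM24} gave an FPRAS for Bayesian networks over a common graph of small treewidth. Hidden variables make the problem harder. Mixtures of a constant number of product distributions were treated in~\cite{FFYZ26,Fu26}. The strongest result so far is that of Bhattacharyya, Cormode, Fu and Meel~\cite{BCFM26}, who used Lewis weight sampling to handle mixtures with any number of components and, more generally, two structured probabilistic circuits with a \emph{common} architecture.

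Two models that one wishes to compare often have no common architecture. Competing phylogenies differ precisely in their trees~\cite{GNB18}, and circuits learned or compiled separately come with their own variable trees. A common tree of small rank need not exist. For instance, the union of two paths on $[n]$ can be an expander, and then every tree has a cut crossed by $\Omega(n)$ edges of one of the paths. Different structures are also a real source of hardness: it is NP-complete to decide whether two ordered binary decision diagrams (OBDDs) with different orders accept a common input~\cite{FHS78}. For fully observed trees, a discrepancy between two models always shows up on a few variables~\cite{DP17}. This fails with hidden variables, since the uniform distribution on $\{0,1\}^n$ and the uniform distribution on strings of even parity agree on every proper subset of the variables. What is known for different structures is how to test whether the distance is exactly zero~\cite{FHS78,GKST17,LLS19}.

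A separate line of research concerns \emph{active regression}, where one fits a label vector after reading only a few of its entries, chosen by the Lewis weights of the design matrix~\cite{CD21,PPP21,MMWY22}. Chen, Li and Sun~\cite{CLS22} showed that this choice can be made without ever holding the design matrix, by maintaining a tree of repeated compressions. Their nested samples depend on the design alone. They can thus be applied afterwards to a residual which was unknown at sampling time, and whose sampled norm is controlled by Markov's inequality.

In this paper, we use this idea to approximate the distance between models on different trees. Each cut of the first tree gives an exponentially tall design matrix, the second model supplies the labels, and the residual is the difference of the two models. Regression lets us rewrite this difference, up to a negligible error, as a sum of $\cO(n)$ terms. Each term is a single network on a hybrid of the two trees, and is only polynomially larger than the difference itself. Testing one model against the linear dependencies of the other is the method of the identity tests in~\cite{GKST17,LLS19}. A direct quantitative version of that method composes up to $\log_2 n$ regressions and loses a polynomial factor in each. Our technical contribution is a telescoping identity in which these losses add up instead of multiplying (see Lemma~\ref{lem:main}).

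\paragraph{Our Results.} We give an FPRAS for $\norm{f-g}_p$, where $p\in[1,2]$ is a fixed rational number and $f,g$ are tree tensor networks on arbitrary trees (Theorem~\ref{thm:main}). The ranks are part of the input and the entries may have either sign. No assumption is made on conditioning or on minimum probabilities. We are not aware of an earlier FPRAS even for two hidden Markov models which emit the variables in different orders. Consequences for graphical models, circuits and decision diagrams are listed in Corollary~\ref{cor:models}.

We also treat sums of any fixed number of networks, and hence mixtures over several structures (Theorem~\ref{thm:many}). The running time is polynomial when at most two of the trees are not paths, and quasi-polynomial otherwise.

\section{Preliminaries}

\paragraph{Notation.} Throughout, $p\in[1,2]$ is a fixed rational number, and all accuracy and failure parameters lie in $(0,1/2]$. There are $n\ge2$ variables with values in $[q]$. A \emph{tensor} on $X\subseteq[n]$ is a function $[q]^X\to\R$, viewed as a vector. For both tensors and matrices, $\norm{\cdot}_p$ is the entrywise norm. We write $\norm{B}_{\op}$ for the spectral norm of a matrix, $\norm{B}_{p\to p}$ for its operator norm on $\ell_p$, and $B^\dagger$ for its pseudoinverse. If $B$ has at most $m$ rows and at most $m$ columns, then
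\begin{equation}\label{eqn:norms}
\norm{B}_{p\to p}\le\sqrt m\,\norm{B}_{\op},\qquad \norm{B}_p\le m^{3/2}\norm{B}_{\op}.
\end{equation}
A linear map $L$ defined on tensors on $X$ acts on tensors with more variables as $L\otimes I$. We denote this map by $L$ as well; it has the same $p\to p$ norm. Maps acting on disjoint sets of variables commute.

\paragraph{Tree networks.} A \emph{tree on $X$} is a rooted tree with leaf set $X$ in which every internal node has two children. We identify a node with the set of leaves below it. For $Y\subseteq X$, the tree $T|_Y$ has as nodes the nonempty sets $v\cap Y$, $v\in T$. A tree is a \emph{path} if its internal nodes are the prefixes, of length at least two, of some ordering of $X$.

\begin{definition}[Tree network]
A \emph{network} on $T$ consists of a matrix $A_i\in\Q^{q\times r_i}$ for each leaf $i$, and a core $C_v\in\Q^{r_ur_w\times r_v}$ for each node $v$ with children $u,w$, where $r_{\mathrm{root}}=1$. Set $A_v=(A_u\otimes A_w)C_v$, a matrix with rows indexed by $[q]^v$. The network represents the tensor $f=A_{\mathrm{root}}$, and its \emph{rank} is $\max_v r_v$.
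\end{definition}

Each node $v$ has two \emph{sides}, namely $v$ and $\bar v$, where the variables of $\bar v$ are $[n]\setminus v$. Sides are formal symbols, so two sides may have the same variables. For the empty side, which is opposite to the root, we put $A_\emptyset=(1)$. If $v$ has children $u$ and $w$, we put $A_{\bar u}=(A_w\otimes A_{\bar v})C_{\bar u}$, where $(C_{\bar u})_{(b,c),a}=(C_v)_{(a,b),c}$, and symmetrically for $\bar w$. Thus every nonempty side $X$ is either a leaf or has two \emph{parts} $Y,Y'$, which are sides with disjoint variables, such that
\begin{equation}\label{eqn:merge}
A_X=(A_Y\otimes A_{Y'})C_X .
\end{equation}
Any given row of $A_X$ can be computed in polynomial time. The \emph{flattening} of a tensor at $v$ is the matrix of its entries, with rows indexed by $[q]^v$ and columns by $[q]^{\bar v}$. By induction from the root,
\begin{equation}\label{eqn:flatten}
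\text{the flattening of $f$ at $v$ equals } A_vA_{\bar v}^\top .
\end{equation}

The following closure properties are standard; a proof is included in Appendix~\ref{sec:facts}.

\begin{lemma}\label{lem:closure}
The following networks can be constructed in polynomial time.
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be a network of rank $r$ on $T$. Fixing the variables outside a set $X$ gives a network of rank at most $r$ on $T|_X$. If $X$ is a side, each column of $A_X$ is also such a network.
\item A linear combination of networks on $T$ is a network on $T$, whose rank is at most the sum of their ranks.
\item Let $T$ be a tree on a disjoint union $X\cup Y$. If $a$ and $b$ are networks on $T|_X$ and $T|_Y$, then $a\otimes b$ is a network on $T$, whose rank is at most the product of their ranks.
\end{enumerate}
\end{lemma}

\paragraph{Lewis weights.} Let $B$ be a matrix with rows $b_1,\dots,b_N\in\R^r$. Its $\ell_p$ Lewis weights are given by $w_i=0$ for zero rows, and for the other rows by the unique positive solution of\[
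w_i=\Big(b_i^\top\big(\textstyle\sum_{j:\,b_j\neq0} w_j^{1-2/p}b_jb_j^\top\big)^\dagger b_i\Big)^{p/2}.
\]
They sum to the rank of $B$, and numbers $\hat w_i\in[w_i,2w_i]$ can be found in polynomial time by a contracting iteration~\cite{CP15}.

A \emph{rescaled sampling matrix} keeps each row $i$ independently with some probability $\pi_i>0$, and multiplies it by $\pi_i^{-1/p}$. A matrix $S$ is an \emph{$\eta$-embedding} for $B$ if $(1-\eta)\norm{Bx}_p\le\norm{SBx}_p\le(1+\eta)\norm{Bx}_p$ for all $x$. A weak form of the sampling theorem of~\cite{CP15} suffices for us, and we prove it in Appendix~\ref{sec:sampling}.

\begin{lemma}[Lewis weight sampling]\label{lem:lewis}
Let $\beta=C\eta^{-2}(r\log(2/\eta)+\log(2/\delta))$ for a sufficiently large absolute constant $C$. Let $\pi_i$ be the smallest number of the form $2^{-kp}$, with $k\geq0$ an integer, that is at least $\min\{1,\beta\hat w_i+1/N\}$. With probability at least $1-\delta$, the resulting rescaled sampling matrix has at most $32\beta r$ rows and is an $\eta$-embedding for $B$.
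\end{lemma}

We denote this random matrix by $\textsc{Sample}(B,\eta,\delta)$. Its nonzero entries are powers of two, of size at most $N$.

\section{Algorithms and Main Results}\label{sec:main}

Let $f$ be a network on $T$ and $g$ a network on $T'$, both of rank at most $r$, and let $z=g-f$. We are going to estimate $\norm{z}_p$, which may be exponentially smaller than $\norm{f}_p$ and $\norm{g}_p$. Given an upper bound $\Delta$ on $\norm{z}_p$, we look for another expression for $z$ with only a polynomial amount of cancellation.

\begin{definition}[Expansion]
A list of networks $h_1,\dots,h_J$, each on its own tree on $[n]$, is a \emph{$(\Lambda,\eps)$-expansion} of $z$ at scale $\Delta$ if
\[
\sum_j\norm{h_j}_p\le\Lambda\Delta\qquad\text{and}\qquad\Big\|z-\sum_jh_j\Big\|_p\le\eps\Delta .
\]
\end{definition}

When $\Lambda$ is polynomial, importance sampling from the $h_j$ estimates $\norm{z}_p$ within $2\eps\Delta$. This gives either a relative approximation or the better upper bound $\Delta/2$.

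\subsection{The algorithms}

Algorithm~\ref{alg:compress} selects polynomially many weighted assignments for every side of $T$. It merges the samples of the two parts and compresses the result. It never looks at $g$. Each $S_X$ has one nonzero entry per row and is stored as a list.

\begin{algorithm}[ht]
\caption{\textsc{Compress}$(f,\eta,\delta)$}\label{alg:compress}
\textbf{Initialize:} $S_\emptyset=(1)$. Let $m$ be the row bound of Lemma~\ref{lem:lewis} for the parameters $\frac{\eta}{4n},\frac{\delta}{4n}$, rounded up.
\begin{algorithmic}[1]
\For{each nonempty side $X$, after its parts}
  \State $\hat S\gets I_q$ if $X$ is a leaf, and $\hat S\gets S_Y\otimes S_{Y'}$ if $X$ has parts $Y,Y'$
  \State $S_X\gets\textsc{Sample}(\hat SA_X,\frac{\eta}{4n},\frac{\delta}{4n})\cdot\hat S$
\EndFor
\State \Return $m$ and all $S_X$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:expand} builds the expansion. The map $\Pi_X$ is an active regression: it reads a tensor on $X$ at the selected assignments and returns the least-squares fit from the column span of $A_X$. One may think of $\Pi_{\bar v}z$ as the part of the discrepancy which is visible inside $v$. The four tensors produced at $v$ account for the difference between this part and those of the two children. The matrix $FMF$ is a regularized cross approximation of $F$, in the spirit of~\cite{GTZ97}. Flattenings are identified with the tensors they represent. All exponentially large objects are handled implicitly, as explained in Lemma~\ref{lem:hybrid}.

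\begin{algorithm}[ht]
\caption{\textsc{Expand}$(f,g,\Delta,\eps,\delta)$}\label{alg:expand}
\begin{algorithmic}[1]
\State $(m,\{S_X\})\gets\textsc{Compress}(f,1/2,\delta/2)$
\State $K\gets\lceil10n/\delta\rceil$,\quad $\tau\gets nm^2K^2\Delta/\eps$,\quad $\Lambda\gets15n^2m^5K^2/\eps$
\State $R_X\gets A_X(S_XA_X)^\dagger$ and $\Pi_X\gets R_XS_X$ for every side $X$
\For{each internal node $v$ of $T$, with children $u,w$}
  \State $F,G\gets$ the flattenings of $f,g$ at $u$
  \State $W\gets S_uFS_{\bar u}^\top$,\quad $N\gets W^\top(WW^\top+\tau^2I)^{-1}$,\quad $M\gets S_{\bar u}^\top NS_u$
  \State $h_{v,0}\gets F-FMF$
  \State $h_{v,1}\gets\Pi_{\bar v}(G-GMG)$
  \State $h_{v,2}\gets GMF-\Pi_{\bar u}g$
  \State $h_{v,3}\gets\Pi_{\bar v}(FMG)-\Pi_{\bar w}g$
\EndFor
\State $h_{\ell}\gets\Pi_{\bar\ell}(g-f)$ for every leaf $\ell$
\State \Return $\Lambda$ and the list of all $h_{v,k}$ and $h_\ell$
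\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:distance} searches for the right scale. It calls the importance sampling routine \textsc{Estimate} of Lemma~\ref{lem:estimate}. It also uses an integer $b$, polynomial in the input size, such that $\norm{z}_p\in\{0\}\cup[2^{-b},2^b]$. Such a $b$ is easy to compute. Multiplying $z$ by all the denominators in the input makes it integral, and the norm of a network is at most the product of the $\ell_1$ norms of its leaf matrices and cores.

\begin{algorithm}[ht]
\caption{\textsc{Distance}$(f,g,\eps)$}\label{alg:distance}
\begin{algorithmic}[1]
\State $\delta'\gets1/(8(2b+1))$
\For{$\Delta=2^b,2^{b-1},\dots,2^{-b}$}
  \State $(\Lambda,\{h_j\})\gets\textsc{Expand}(f,g,\Delta,\eps/16,\delta')$
  \State $Y\gets\textsc{Estimate}(\{h_j\},\eps/(16\Lambda),\delta')$
  \If{$Y>3\Delta/8$} \Return $Y$ \EndIf
\EndFor
\State \Return $0$
\end{algorithmic}
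\end{algorithm}

\subsection{The guarantees}

\begin{theorem}[Main result]\label{thm:main}
Let $f$ and $g$ be networks on two arbitrary trees on $[n]$, with total encoding length $s$. The median $Y$ of $\cO(\log(1/\delta))$ independent runs of Algorithm~\ref{alg:distance} satisfies
\[
(1-\eps)\norm{f-g}_p\le Y\le(1+\eps)\norm{f-g}_p
\]
with probability at least $1-\delta$. It is computed with $\poly(s,1/\eps)\log(1/\delta)$ bit operations.
\end{theorem}

Each of the models below has a standard representation as a tree network, recalled in Appendix~\ref{sec:facts}. Taking $p=1$ therefore gives the following.

\begin{corollary}\label{cor:models}
There is an FPRAS for $\TV(P,Q)$ whenever each of $P$ and $Q$ is one of the following, with no relation required between their structures:
\begin{enumerate}[label=(\roman*)]
\item a latent tree model or a hidden Markov model, with any number of hidden states;
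\item a smooth structured-decomposable probabilistic circuit;
\item a marginal of a graphical model given with a tree decomposition in which every bag has polynomially many assignments.
\end{enumerate}
There is also an FPRAS for the number of inputs on which two OBDDs with arbitrary variable orders disagree.
\end{corollary}

\begin{remark}
It matters that both kinds of disagreement are counted. By~\cite{FHS78}, it is NP-hard to decide whether some input is accepted by the first diagram and rejected by the second. Hence the number of such inputs has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\section{Proofs of the Main Results}

Theorem~\ref{thm:main} rests on the following statement.

\begin{lemma}[Main lemma]\label{lem:main}
Suppose that $\norm{z}_p\le\Delta$. With probability at least $1-\delta$, Algorithm~\ref{alg:expand} returns a $(\Lambda,\eps)$-expansion of $z$ at scale $\Delta$ with at most $5n$ terms, in time polynomial in the length of its input and $\log(1/\delta)$.
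\end{lemma}

We first outline the argument. Write $G=F+Z$ for the flattenings at a child of $v$. The tensor $G-GMG$ is a network on $T'$, although $M$ was computed from $f$. Expanding it in $Z$ gives a constant term, three linear terms and the quadratic term $ZMZ$. The linear terms telescope along $T$ with coefficients exactly one. The parameter $\tau$ trades the constant term, of order $\tau$, against the quadratic term, of order $\Delta^2/\tau$. We do not balance the two. The constant term can be sampled, so it is allowed to be polynomially larger than $\Delta$. The quadratic term then becomes small enough to discard.

The next three subsections establish, in turn, that
\begin{enumerate}[label=(\roman*)]
\item the regressions reproduce $f$ and enlarge the residual $z$ by at most a polynomial factor,
\item the returned tensors are small and their sum is close to $z$, and
\item each returned tensor is a network of polynomial size.
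\end{enumerate}

\subsection{Compression and Regression on the Residual}

Part (i) of the next lemma, for the nodes of $T$, is the domain reduction of~\cite{BCFM26}. Part (ii) is the property of nested samples that is used on residuals in~\cite{MMWY22,CLS22}. It lets us apply the samples to a tensor that has no structure on $T$.

\begin{lemma}\label{lem:compress}
Algorithm~\ref{alg:compress} has the following properties, with $m=\poly(n,r,1/\eta,\log(1/\delta))$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\delta$, every $S_X$ has at most $m$ rows and is an $\eta$-embedding for $A_X$. In this case the running time is polynomial in $m$ and the size of $f$.
\item For every fixed tensor $y$ on $[n]$ and all sides $X,X'$ with disjoint variables,
\[
\E\norm{S_Xy}_p^p=\E\norm{(S_X\otimes S_{X'})y}_p^p=\norm{y}_p^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are fewer than $4n$ calls to \textsc{Sample}, so all of them succeed with probability at least $1-\delta$. Let $a$ be in the column span of $A_X$, where $X$ has parts $Y,Y'$. By~\eqref{eqn:merge}, the flattening of $a$ between $Y$ and $Y'$ has the form $A_YDA_{Y'}^\top$. Apply $S_Y$ to each of its columns, and then $S_{Y'}$ to each row of the result. This shows that the distortion of $S_Y\otimes S_{Y'}$ on $a$ is at most the product of the distortions of $S_Y$ and $S_{Y'}$.

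Each node of $T$ accounts for at most one of the calls which contribute to a given $S_X$. The distortion of $S_X$ thus lies between $(1-\frac{\eta}{4n})^{2n}\ge1-\eta$ and $(1+\frac{\eta}{4n})^{2n}\le1+\eta$. Every call is made on at most $\max\{q,m^2\}$ rows. Hence the entries of $S_X$ are integers of size at most $\max\{q,m^2\}^{2n}$, and the bound on the time follows.

(ii) For $x\in[q]^X$, let $s_X(x)$ be the weight of $x$ in $S_X$, which is zero if $x$ is not selected. The matrix $S_X$ depends only on the coins of nonempty sides whose variables lie in $X$. Therefore the samples of two sides with disjoint variables are independent. All sampling probabilities are positive, so $\E s_X(x)^p=1$ at a leaf, and otherwise
\[
\E\big[s_X(x,x')^p\bigm|S_Y,S_{Y'}\big]=s_Y(x)^p\,s_{Y'}(x')^p .
\]
By induction and independence, $\E s_X(x)^p=1$ for all $X$ and $x$. Both identities follow, the second by using independence once more.
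\end{proof}

We now turn to Algorithm~\ref{alg:expand} and assume that $\norm{z}_p\le\Delta$. Let $\cE$ be the event that the conclusion of Lemma~\ref{lem:compress}(i) holds with $\eta=1/2$, and that
\begin{equation}\label{eqn:markov}
\norm{S_Xz}_p\le K\Delta,\qquad\norm{(S_u\otimes S_{\bar v})z}_p\le K\Delta
\end{equation}
for every side $X$ and every internal node $v$ with its first child $u$. These are at most $5n$ inequalities. By Lemma~\ref{lem:compress}(ii) and Markov's inequality, each fails with probability at most $K^{-p}\le1/K$. Hence $\Pr(\cE)\ge1-\delta$.

\begin{lemma}\label{lem:regression}
On the event $\cE$, every side $X$ satisfies
\[
\norm{R_X}_{p\to p}\le2\sqrt m,\qquad\Pi_Xf=f,\qquad\norm{\Pi_Xz}_p\le2\sqrt m\,K\Delta .
\]
\end{lemma}

\begin{proof}
The matrix $S_XR_X$ is the orthogonal projection onto the column span of $S_XA_X$. Since $R_Xy$ is in the column span of $A_X$,
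\[
\norm{R_Xy}_p\le2\norm{S_XR_Xy}_p\le2\sqrt m\,\norm{y}_2\le2\sqrt m\,\norm{y}_p .
\]
If $a$ is in the column span of $A_X$, then $S_X\Pi_Xa=S_Xa$. As $S_X$ is injective on this span, $\Pi_Xa=a$. Together with~\eqref{eqn:flatten}, this gives $\Pi_Xf=f$. The last bound follows from the first one and~\eqref{eqn:markov}.
\end{proof}

\subsection{The Telescoping Identity}

Throughout this subsection we condition on $\cE$. For an internal node $v$ with children $u,w$, we use the notation of Algorithm~\ref{alg:expand} and put
\[
Z=G-F,\qquad\rho_v=\Pi_{\bar v}(ZMZ).
\]
Left multiplication by $FM$ or $ZM$ acts on the variables in $u$, so it commutes with $\Pi_{\bar v}$. Since $\Pi_{\bar v}f=f$, it follows that
\begin{equation}\label{eqn:fixed}
\Pi_{\bar v}(FMF)=FMF,\qquad\Pi_{\bar v}(ZMF)=ZMF .
\end{equation}

\begin{lemma}\label{lem:cross}
Every internal node $v$ satisfies
\begin{enumerate}[label=(\alph*)]
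\item $\norm{F-FMF}_p\le2m^{5/2}\tau$;
\item $\norm{ZMF}_p\le2mK\Delta$;
\item $\norm{\Pi_{\bar v}(FMZ)}_p\le4m^{3/2}K\Delta$;
\item $\norm{\rho_v}_p\le m^{3/2}K^2\Delta^2/\tau\le\eps\Delta/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A singular value $\sigma$ of $W$ corresponds to the singular value $\sigma/(\sigma^2+\tau^2)$ of $N$. Hence
\begin{equation}\label{eqn:ridge}
\norm{N}_{\op}\le\frac1{2\tau},\qquad\norm{WN}_{\op}\le1,\qquad\norm{NW}_{\op}\le1,\qquad\norm{W-WNW}_{\op}\le\frac\tau2 .
\end{equation}
The identities $\Pi_uf=\Pi_{\bar u}f=f$ say that $F=R_uS_uF=FS_{\bar u}^\top R_{\bar u}^\top$. Consequently,
\[
FS_{\bar u}^\top=R_uW,\qquad S_uF=WR_{\bar u}^\top,\qquad F=R_uWR_{\bar u}^\top .
\]
Substituting $M=S_{\bar u}^\top NS_u$, we obtain
\begin{align*}
F-FMF&=R_u(W-WNW)R_{\bar u}^\top,\\
ZMF&=(ZS_{\bar u}^\top)(NW)R_{\bar u}^\top,\\
\Pi_{\bar v}(FMZ)&=\big((R_uWN)\otimes R_{\bar v}\big)(S_u\otimes S_{\bar v})z .
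\end{align*}
Each factor $R_X$ increases the $\ell_p$ norm by at most $2\sqrt m$. By~\eqref{eqn:norms} and~\eqref{eqn:ridge}, each of $WN$ and $NW$ increases it by at most $\sqrt m$, and $\norm{W-WNW}_p\le m^{3/2}\tau/2$. As $ZS_{\bar u}^\top$ is the matrix form of $S_{\bar u}z$, claims (a), (b) and (c) follow from~\eqref{eqn:markov}.

For (d), write $\rho_v=UNV^\top$, where $U=ZS_{\bar u}^\top$ and $V^\top$ is the matrix form of $S_u\Pi_{\bar v}z=R_{\bar v}(S_u\otimes S_{\bar v})z$. Then $\norm{U}_p\le K\Delta$ and $\norm{V}_p\le2\sqrt mK\Delta$. The matrices $U$ and $V$ each have at most $m$ columns, denoted by $U_i$ and $V_j$. By the triangle inequality and H\"older's inequality,
\[
\norm{\rho_v}_p\le\sum_{i,j}|N_{ij}|\,\norm{U_i}_p\norm{V_j}_p\le\frac1{2\tau}\cdot\sqrt m\,\norm{U}_p\cdot\sqrt m\,\norm{V}_p\le\frac{m^{3/2}K^2\Delta^2}{\tau}.
\]
The last inequality in (d) follows from the choice of $\tau$.
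\end{proof}

\begin{lemma}\label{lem:telescope}
We have
\begin{equation}\label{eqn:telescope}
z=\sum_{v\text{ internal}}\ \sum_{k=0}^3h_{v,k}+\sum_{\ell\text{ leaf}}h_\ell+\sum_{v\text{ internal}}\rho_v .
\end{equation}
Moreover, each $h_{v,k}$ and each $h_\ell$ has $\ell_p$ norm at most $3m^3\tau$.
\end{lemma}

\begin{proof}
Substitute $G=F+Z$ into the definitions. Using~\eqref{eqn:fixed} and $\Pi_Xf=f$, we find
\begin{align*}
h_{v,1}&=h_{v,0}+\Pi_{\bar v}z-ZMF-\Pi_{\bar v}(FMZ)-\rho_v,\\
h_{v,2}&=-h_{v,0}+ZMF-\Pi_{\bar u}z,\\
h_{v,3}&=-h_{v,0}+\Pi_{\bar v}(FMZ)-\Pi_{\bar w}z .
\end{align*}
Adding these equations gives
\[
h_{v,0}+h_{v,1}+h_{v,2}+h_{v,3}+\rho_v=\Pi_{\bar v}z-\Pi_{\bar u}z-\Pi_{\bar w}z .
\]
Now sum over the internal nodes. Since $\Pi_\emptyset$ is the identity, the right-hand side telescopes to $z-\sum_\ell\Pi_{\bar\ell}z$. This proves~\eqref{eqn:telescope}.

By the three equations above and Lemmas~\ref{lem:regression} and~\ref{lem:cross}, every returned tensor has norm at most
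\[
2m^{5/2}\tau+(2\sqrt m+2m+4m^{3/2})K\Delta+\eps\Delta/n\le2m^{5/2}\tau+9m^{3/2}K\Delta .
\]
This is at most $3m^3\tau$ because $\tau\ge K^2\Delta\ge10K\Delta$.
\end{proof}

\subsection{Networks on Hybrid Trees}

For a node $v$ of $T$, let $T[v]$ be the tree obtained from $T$ by replacing the subtree at $v$ with $T'|_v$. It restricts to $T'|_v$ on $v$ and to $T|_{\bar v}$ on $\bar v$.

\begin{lemma}\label{lem:hybrid}
Suppose that every $S_X$ has at most $m$ rows. Then $h_{v,0}$ and $h_\ell$ are networks on $T$, and $h_{v,1},h_{v,2},h_{v,3}$ are networks on $T[v],T[u],T[w]$, respectively. They can be constructed in time polynomial in $m$ and the length of the input.
\end{lemma}

\begin{proof}
The matrices $S_XA_X$, $W$ and $N$ have polynomial size, and we compute them exactly. By Lemma~\ref{lem:closure}(i) and (ii), every column of $R_X$ is a network on $T|_X$. We use two expansions. First, for tensors $a,a'$ with flattenings $B,B'$ at $u$,
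\begin{equation}\label{eqn:cross-sum}
BMB'=\sum_{y,x}M_{yx}\;a(\cdot,y)\otimes a'(x,\cdot),
\end{equation}
where $y\in[q]^{\bar u}$, $x\in[q]^u$, and at most $m^2$ coefficients $M_{yx}$ are nonzero. Second, for a node $t$ and a tensor $a$, the tensor $\Pi_{\bar t}a$ is a linear combination of at most $m$ products
\begin{equation}\label{eqn:reg-sum}
a(\cdot,y)\otimes(\text{a column of }R_{\bar t}),\qquad y\in[q]^{\bar t}.
\end{equation}

By~\eqref{eqn:cross-sum} and Lemma~\ref{lem:closure}, the tensors $FMF$, $GMG$ and $GMF$ are networks on $T$, $T'$ and $T[u]$, respectively. By~\eqref{eqn:reg-sum}, the map $\Pi_{\bar t}$ takes networks on $T'$ to networks on $T[t]$. This settles $h_{v,0}$, $h_{v,1}$, $h_{v,2}$ and the term $\Pi_{\bar w}g$ of $h_{v,3}$.

Combining the two expansions, $\Pi_{\bar v}(FMG)$ is a linear combination of at most $m^3$ products of three networks, on $T|_u$, $T'|_w$ and $T|_{\bar v}$. Since $\bar w$ has the variables of $u$ and $\bar v$, the product of the first and third factors is a network on $T|_{\bar w}$. The whole product is therefore a network on $T[w]$. Finally, any tensor in one variable is a network, so~\eqref{eqn:reg-sum} shows that $h_\ell$ is a network on $T$.

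Each construction nests the operations of Lemma~\ref{lem:closure} only a constant number of times, so it takes polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Condition on $\cE$, which has probability at least $1-\delta$. The list has $4(n-1)+n\le5n$ terms, and they are networks by Lemma~\ref{lem:hybrid}. By Lemma~\ref{lem:telescope}, their norms sum to at most $15nm^3\tau=\Lambda\Delta$. Their sum differs from $z$ by $\sum_v\rho_v$, which has norm at most $\eps\Delta$ by Lemma~\ref{lem:cross}(d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

It remains to estimate the norm of an expansion. We use an estimator of Karp--Luby type~\cite{KLM89}, with the compressed samples in place of exact samples.

\begin{lemma}\label{lem:estimate}
There is an algorithm $\textsc{Estimate}(\{h_j\},\gamma,\delta)$ which, given networks $h_1,\dots,h_J$ on arbitrary trees on $[n]$, has the following guarantee. With probability at least $1-\delta$, it runs in time polynomial in the input size, $1/\gamma$ and $\log(1/\delta)$, and returns $Y$ such that
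\[
\Big|\,Y-\big\|\textstyle\sum_jh_j\big\|_p\Big|\le\gamma\sum_j\norm{h_j}_p .
\]
\end{lemma}

\begin{proof}
Define
\[
\phi(x)=\frac{|\sum_jh_j(x)|^p}{J\sum_j|h_j(x)|^p}\in[0,1],\qquad\mu_j=\sum_x|h_j(x)|^p\phi(x),
\]
with $\phi(x)=0$ when the denominator vanishes. Then $\norm{\sum_jh_j}_p^p=J\sum_j\mu_j$. Put
\[
\eta=\frac{\gamma^2}{4J},\qquad t=\Big\lceil\frac8{\eta^2}\ln\frac{4J}\delta\Big\rceil,\qquad\delta_0=\min\Big\{\eta,\frac\delta{2Jt}\Big\}.
\]
A trial for $j$ runs $\textsc{Compress}(h_j,\eta,\delta_0)$, takes the sample $S$ at the root, and computes $\xi=\norm{S(\phi^{1/p}h_j)}_p^p$. This needs $\phi$ only at the selected assignments. Let $\hat\mu_j$ be the average of $t$ independent trials. The algorithm returns $Y=(J\sum_j\hat\mu_j)^{1/p}$.

Consider one trial, and let $\zeta=\norm{Sh_j}_p^p$ and $H_j=\norm{h_j}_p^p$. We have $0\le\xi\le\zeta$. By Lemma~\ref{lem:compress}(ii), $\E\xi=\mu_j$ and $\E\zeta=H_j$. Let $\cG$ be the event of Lemma~\ref{lem:compress}(i). On $\cG$ we have $(1-2\eta)H_j\le\zeta\le4H_j$. Hence
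\[
0\le\mu_j-\E[\xi\mathbf1_{\cG}]\le\E[\zeta\mathbf1_{\cG^c}]=H_j-\E[\zeta\mathbf1_{\cG}]\le\big(1-(1-2\eta)(1-\eta)\big)H_j\le3\eta H_j .
\]
The variable $\xi\mathbf1_{\cG}$ lies in $[0,4H_j]$. By Hoeffding's inequality, the average of $t$ copies is within $\eta H_j$ of its mean, except with probability $2e^{-t\eta^2/8}\le\delta/(2J)$. Also, $\cG$ occurs in all $Jt$ trials except with probability $\delta/2$. So with probability at least $1-\delta$ we have $|\hat\mu_j-\mu_j|\le4\eta H_j$ for all $j$, and then
\[
\Big|\,Y^p-\big\|\textstyle\sum_jh_j\big\|_p^p\Big|\le\gamma^2\sum_jH_j\le\Big(\gamma\sum_j\norm{h_j}_p\Big)^p .
\]
The claim follows because $|a-a'|^p\le|a^p-a'^p|$ for $a,a'\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an iteration of Algorithm~\ref{alg:distance} in which $\norm{z}_p\le\Delta$; the first iteration is of this kind. By Lemmas~\ref{lem:main} and~\ref{lem:estimate}, with probability at least $1-2\delta'$,
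\[
\big|Y-\norm{z}_p\big|\le\frac{\eps\Delta}{16}+\frac{\eps}{16\Lambda}\cdot\Lambda\Delta=\frac{\eps\Delta}8 .
\]
If $Y>3\Delta/8$, then $\norm{z}_p>\Delta/4$, and the returned value has relative error at most $\eps/2$. Otherwise $\norm{z}_p\le\Delta/2$, which is the hypothesis for the next iteration. If the loop finishes, then $\norm{z}_p<2^{-b}$ and so $z=0$. The total failure probability is at most $2\delta'(2b+1)=1/4$.

We stop a run, with an arbitrary output, as soon as a call to \textsc{Compress} exceeds its row bound. This happens only on failure events that have already been counted. Since $b$, $m$, $K$ and $\Lambda$ are polynomial in $s$ and $1/\eps$, every run then takes polynomial time.

The sampling matrices are integral and all the networks are computed in exact rational arithmetic. The only irrational quantities are the coin biases $2^{-kp}$ and the powers and roots in \textsc{Estimate}. Computing them to polynomially many bits changes the failure probability and $Y/\Delta$ by exponentially small amounts, for which the bounds above leave room. Each run thus succeeds with probability at least $2/3$, and taking the median completes the proof.
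\end{proof}

\section{More Than Two Structures}

The difference between two mixtures is a signed sum of networks. Components on the same tree can be merged by Lemma~\ref{lem:closure}(ii), so only the number of distinct trees matters. In this section we allow any fixed number of them. A network on a path can be eliminated by regression alone, with no quadratic term, which makes an induction possible. The induction follows the pattern of the identity test in~\cite{GKST17}.

\begin{theorem}\label{thm:many}
Fix $c\ge2$. Let $z=f_1+\dots+f_c$, where the $f_j$ are networks on trees on $[n]$, with total encoding length $s$.
\begin{enumerate}[label=(\roman*)]
\item If at most two of the trees are not paths, there is an FPRAS for $\norm{z}_p$.
\item For arbitrary trees, the same guarantee is attained in time $s^{\cO(\log n)}\poly(1/\eps)\log(1/\delta)$.
\end{enumerate}
The exponents depend on $c$.
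\end{theorem}

\begin{proof}
(i) We show the following by induction on $c$. Given $\Delta\ge\norm{z}_p$, with probability at least $1-\delta$ one can find a $(\Lambda,\eps)$-expansion of $z$ at scale $\Delta$. Here $\Lambda$ is known in advance, and both $\Lambda$ and the time are polynomial in the input length, $1/\eps$ and $1/\delta$. The argument of Section~\ref{sec:proof-main} then applies unchanged. The case $c=2$ is Lemma~\ref{lem:main}.

Let $c\ge3$. After relabelling, $f_c$ is a network on the path with order $1,\dots,n$, so that $[1],\dots,[n-1]$ are nodes of its tree. Define $m$, $K$, $R_X$ and $\Pi_X$ from $f_c$ as in Algorithm~\ref{alg:expand}, with failure parameter $\delta/2$. The bound on $\Pr(\cE)$ and Lemma~\ref{lem:regression} use only that $z$ is a fixed tensor with $\norm{z}_p\le\Delta$, so they remain valid. Condition on $\cE$, let $\Pi_{[0]}$ be the identity, and put
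\[
z_k=(\Pi_{[k-1]}-\Pi_{[k]})z\quad(1\le k<n),\qquad z_n=\Pi_{[n-1]}z .
\]
Then $z=\sum_kz_k$ and $\norm{z_k}_p\le\Delta':=4mK\Delta$. The tensor $z_n$ is a network on the path of $f_c$. For $k<n$, both regressions fix $f_c$, so
\[
z_k=\sum_{j<c}(\Pi_{[k-1]}-\Pi_{[k]})f_j .
\]
Split $\Pi_{[k-1]}f_j$ according to the value of the variable $k$. The $j$-th summand becomes a linear combination of at most $m(q+1)$ products $a\otimes a'$. In each, $a$ is a network on the path $1,\dots,k$, and $a'$ is $f_j$ with the variables in $[k]$ fixed. By Lemma~\ref{lem:closure}, the summand is a network of polynomial size on any tree which restricts to this path on $[k]$ and agrees with the tree of $f_j$ on the remaining variables. If $f_j$ is on a path, we choose the path that lists $1,\dots,k$ and then the remaining variables in the order of $f_j$.

Thus each $z_k$ with $k<n$ is a sum of $c-1$ networks, at most two of which are not on paths. Apply the induction hypothesis to it at scale $\Delta'$, with accuracy $\eps/(4nmK)$ and failure probability $\delta/(2n)$. The resulting lists, together with $z_n$, form the required expansion.

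(ii) We convert each network to a network on a path. Order the leaves by a depth-first search which visits the larger child first. A proper prefix of this order is a disjoint union of maximal nodes of the tree, one for each step to a second child on the way from the root to the next leaf. Each such step at least halves the number of leaves, so there are at most $\log_2n$ of these nodes. Assign to the prefix the Kronecker product of their matrices $A_v$. Passing to the next prefix tensors in one leaf matrix and applies the cores of the nodes that have just been completed. This is a network of rank $r^{\cO(\log n)}$ on a path, and (i) applies.
\end{proof}

\section{Conclusion}

Two latent tree models can be compared to relative accuracy in polynomial time even when they share no structure. It suffices to regress one of them on the other at polynomially many partial assignments. Our polynomial has a high degree and we have not tried to optimize it. For sums of three or more networks on general trees we obtain only quasi-polynomial time. The case of an unbounded number of trees remains open, as does the case of decomposable circuits that follow no tree.

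\appendix

\section{Some Facts of Tree Networks}\label{sec:facts}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
(i) Fixing a variable replaces its leaf matrix by one of its rows. A subtree $u$ with no remaining variables then evaluates to a row vector $a$. If $v$ is its parent and $w$ its sibling, we have $A_v=A_w(a\otimes I)C_v$. We delete $u$, absorb $(a\otimes I)C_v$ into the core or leaf matrix of $w$, and identify $v$ with $w$. A column of $A_v$ is represented by the subtree at $v$, with one column of its top matrix retained. By~\eqref{eqn:flatten}, a column of $A_{\bar v}$ is obtained by replacing $A_v$ with a standard basis row vector and deleting $v$ as above.

(ii) At each node other than the root, place the matrices $A_v$ of the given networks side by side, and let the core act on the matching blocks. The coefficients of the combination go into the root.

(iii) For $v\in T$, let $A_v^a$ be the matrix of $a$ at the node $v\cap X$, or $(1)$ if this set is empty. Define $A_v^b$ in the same way. Both families satisfy the recursion on $T$, with an identity core wherever a child contains none of the relevant variables. So $A_v^a\otimes A_v^b$ satisfies it too, with the Kronecker product of the two cores and a permutation of the indices.
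\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
By Theorem~\ref{thm:main}, it suffices to write each model as a network.

In a smooth structured-decomposable circuit, the scope of each gate is a node of the variable tree. Sum gates combine gates of equal scope, and product gates multiply gates whose scopes are siblings. Let the columns of $A_v$ be the functions computed by the gates of scope $v$. At an internal node, each of them is a linear combination of products of columns at the two children, as required.

For a graphical model, add bags so that the decomposition is a rooted binary tree in which each observed variable $i$ has its own leaf bag $\{i\}$. Assign each factor to a bag containing its variables. Index the columns of $A_v$ by the assignments $\sigma$ to the bag $v$. Define $A_v(x,\sigma)$ as the product of the factors assigned in the subtree of $v$, summed over all assignments to the variables of that subtree which agree with $x$ and $\sigma$. The running intersection property gives the recursion. Sum the columns at the root and divide by the normalizing constant, which the same recursion computes exactly. Subtrees without observed leaves and nodes with one child are absorbed as in Lemma~\ref{lem:closure}(i). Latent tree models and hidden Markov models are the case of bags of size two.

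For an OBDD, use the path given by its variable order. The row of the matrix at a proper prefix is the indicator vector of the diagram node reached after reading that prefix. The network represents the Boolean function itself, so the $\ell_1$ distance is the number of disagreements.
\end{proof}

\section{Proof of Lemma~\ref{lem:lewis}}\label{sec:sampling}

Since $\pi_i\le8(\beta w_i+1/N)$, the expected number of rows is at most $16\beta r$. By a Chernoff bound, there are more than $32\beta r$ rows with probability at most $\delta/2$.

For the embedding property we may ignore zero rows and assume that $B$ has full column rank. After a change of basis, $\sum_iw_i^{1-2/p}b_ib_i^\top=I$ and $w_i=\norm{b_i}_2^p$. By the Cauchy--Schwarz inequality,
\[
\norm{x}_2^2=\sum_i\norm{b_i}_2^{p-2}(b_i^\top x)^2\le\norm{x}_2^{2-p}\norm{Bx}_p^p .
\]
Hence $|b_i^\top x|^p\le w_i\norm{x}_2^p\le w_i\norm{Bx}_p^p$. Fix $x$ with $\norm{Bx}_p=1$. Then $\norm{SBx}_p^p$ has mean one and is a sum of independent terms, each of which is either deterministic or lies in $[0,1/\beta]$. By Bernstein's inequality, $\norm{SBx}_p\in[1-\eta/4,1+\eta/4]$ except with probability $2e^{-\Omega(\beta\eta^2)}$.

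The $\ell_p$ unit sphere of the column span of $B$ has an $(\eta/4)$-net of size at most $(12/\eta)^r$. For large enough $C$, the bound above holds on the whole net with probability at least $1-\delta/2$. On that event, the maximum of $\norm{Sy}_p$ over the sphere is at most $(1+\eta/4)/(1-\eta/4)\le1+\eta$. The minimum is at least $1-\eta/4-(1+\eta)\eta/4\ge1-\eta$. \qed

\begin{thebibliography}{99}\small

\bibitem{BCFM26} A.~Bhattacharyya, G.~Cormode, Y.~Fu, and K.~S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem{BGM23} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran. On approximating total variation distance. In \emph{IJCAI}, 2023.

\bibitem{BGM24} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran. Total variation distance meets probabilistic inference. In \emph{ICML}, 2024.

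\bibitem{CLS22} C.~Chen, Y.~Li, and Y.~Sun. Online active regression. In \emph{ICML}, 2022. Full version: arXiv:2207.05945.

\bibitem{CD21} X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. In \emph{COLT}, 2021.

\bibitem{CP15} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{DP17} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In \emph{COLT}, 2017.

\bibitem{FFYZ26} W.~Feng, Y.~Fu, M.~Yang, and A.~Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

\bibitem{FGJW23} W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. \emph{TheoretiCS}, 2, 2023.

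\bibitem{FLL24} W.~Feng, L.~Liu, and T.~Liu. On deterministically approximating total variation distance. In \emph{SODA}, 2024.

\bibitem{FHS78} S.~Fortune, J.~Hopcroft, and E.~M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. In \emph{ICALP}, 1978.

\bibitem{Fu26} Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

\bibitem{GNB18} M.~K. Garba, T.~M.~W. Nye, and R.~J. Boys. Probabilistic distances between trees. \emph{Systematic Biology}, 67(2), 2018.

\bibitem{GTZ97} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261, 1997.

\bibitem{GKST17} R.~Gurjar, A.~Korwar, N.~Saxena, and T.~Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. \emph{Computational Complexity}, 26, 2017.

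\bibitem{KLM89} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10(3), 1989.

\bibitem{LLS19} G.~Lagarde, N.~Limaye, and S.~Srinivasan. Lower bounds and PIT for non-commutative arithmetic circuits with restricted parse trees. \emph{Computational Complexity}, 28, 2019.

\bibitem{MMWY22} C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. In \emph{FOCS}, 2022.

\bibitem{PPP21} A.~Parulekar, A.~Parulekar, and E.~Price. L1 regression with Lewis weights subsampling. In \emph{APPROX/RANDOM}, 2021.

\end{thebibliography}

\end{document}
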